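# The Training Cost of Out-of-Distribution Machine Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outliers in a training set can make their own deletion as slow as retraining. Allouah, Kazdan, Guerraoui and Koyejo (2025) prevent this by robust full-batch training, provided that $f=O(n/\kappa)$ of the $n$ samples are deleted, where $\kappa$ is the condition number. They ask how many deletions are possible under fixed budgets. We answer this for deterministic full-batch training with arbitrary aggregation, memory and adaptivity. For every $f<n$, the number of training passes needed to make unlearning asymptotically faster than retraining is
$$\min\Big\{f,\ \Big(\frac{n}{n-f}\Big)^{\Theta(\sqrt\kappa)}\Big\},$$
up to factors polynomial in $\kappa$ and logarithmic in the other parameters. Over a wide range of budgets, $K$ passes therefore give a deletion capacity of $\Theta(n\min\{1,\log K/\sqrt\kappa\})$. The lower bound holds even when all retained losses have the same minimizer. It hides that minimizer using a construction based on set disjointness. The matching algorithm uses Grothendieck's inequality to choose the samples on which it descends.

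## 1 Introduction

A standard way to unlearn is to resume optimization on the retained data and then add noise (Neel et al., 2021). This is fast when the trained model is close to the new minimizer. A single outlier can destroy that closeness, and attackers can exploit it (Marchant et al., 2022).

Allouah et al. (2025) address the problem during training. Their algorithm computes every sample's gradient at the current model and steps along the coordinate-wise trimmed mean. For $\mu$-strongly convex, $L$-smooth losses, the resulting unlearning time depends neither on the forget data nor on where training started. Their guarantee requires $f=O(n/\kappa)$, where $\kappa=L/\mu$. They leave open the maximum number of deletions under joint budgets for computation, utility and unlearning.

The restriction on $f$ has no statistical cause, since the gradients of each strongly convex loss determine that loss's minimizer. We show that large deletions are limited by the cost of training, and we determine this cost.

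**Contributions.** We prove that, beyond $f\approx n/\sqrt\kappa$, deterministic full-batch training needs exponentially many passes, until their number is about $f$ (Theorem 1). With fewer passes, unlearning must solve an arbitrary strongly convex problem from scratch. We then give a certified algorithm whose number of passes has the same exponent up to a constant factor, even when most of the data is deleted (Theorem 2). Together, the two results determine the deletion capacity (Corollary 1). For example, preparing to delete a third of the data takes $n^{o(1)}$ passes when $\kappa=o(\log^2 n)$, ignoring logarithms of the accuracy. It takes $\Omega(n/\log n)$ passes once $\kappa$ is a large constant times $\log^2 n$.

### 1.1 Related Work

**Certified unlearning.** Sekhari et al. (2021) introduced deletion capacity. Huang and Canonne (2023) and Regehr et al. (2026) prove limits on utility, and Radić et al. (2026) prove lower bounds on memorization. Van Waerebeke et al. (2026) and Doikov and Koloskova (2026) speed up the unlearning phase. The closest lower bound is due to Van Waerebeke et al. (2025), who identify a regime where unlearning cannot beat retraining. They consider Lipschitz losses and stochastic gradients, and they fix the trained model to be the full-data minimizer. Their bound therefore does not address robust training. We allow training to compute and store anything that its gradient queries permit.

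**Robust training.** The condition $f=O(n/\kappa)$ comes from Byzantine-robust optimization. Allouah et al. (2023) prove a breakdown point of $1/(2+B^2)$ under $(G,B)$-gradient dissimilarity, which holds here with $B^2=2\kappa-1$. Their hard instances use losses of arbitrarily small curvature, so they do not apply when every loss is strongly convex. Gaucher et al. (2026) study acceleration in that framework. Given complete descriptions of the losses, any minority of outliers can be tolerated under a redundancy condition (Gupta and Vaidya, 2020). We know of no earlier tight bound on the number of gradient rounds needed to tolerate a given fraction of outliers.

**Techniques.** Our hard instance resembles the product distribution for set disjointness of Babai et al. (1986). Our algorithm borrows two ideas from communication complexity: margin bounds discrepancy through Grothendieck's inequality (Linial and Shraibman, 2009), and discrepancy can be amplified to give large, nearly monochromatic rectangles (Lovett, 2016). We also use weighted branching copies of an online learner (Auer and Long, 1999), averages of normalized gradients (Zuo et al., 2025), and lists of models (Charikar et al., 2017). The final noise addition follows Neel et al. (2021) and Allouah et al. (2025).

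## 2 Problem Statement

We identify each sample with its loss. A dataset is a tuple $\mathcal S=(\ell_1,\dots,\ell_n)$ of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$. It splits into a forget set $\mathcal S_f$ and a retain set $\mathcal S_r$, and the split is unknown during training. Let $\mathcal L(\cdot\,;\mathcal S_r)$ be the average retained loss and $\theta^\star$ its minimizer. An *$(f,\Delta,\mathcal E)$-instance* satisfies
$$|\mathcal S_f|\le f,\qquad \|\theta^\star\|^2\le\Delta,\qquad \frac1{|\mathcal S_r|}\sum_{\ell_i\in\mathcal S_r}\|\nabla\ell_i(\theta^\star)\|^2\le\mathcal E .$$
Here $\Delta$ bounds the initialization error from the origin, and $\mathcal E$ bounds the interpolation error. The forget losses are otherwise arbitrary. This is the setting of the empirical guarantee in Allouah et al. (2025, Theorem 2).

**Definition 1 (full-batch pair).** A *pass* at $\theta$ returns $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$ for every sample $i$. A *$(K,T)$-pair* consists of two procedures.

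1. The training procedure $\mathcal A$ is deterministic. It makes at most $K$ adaptive passes over $\mathcal S$ and stores any function of the answers.
2. The unlearning procedure $\mathcal U$ may be randomized. It receives the stored state and the indices and complete descriptions of the forget losses. It makes at most $T$ passes over $\mathcal S_r$ and outputs a model $\hat\theta$.

This covers every deterministic aggregation rule, together with momentum, line search, filtering and reputation scores.

**Definition 2 (validity).** A pair has *error at most $\alpha$* on an instance if $\mathbb E\,\mathcal L(\hat\theta;\mathcal S_r)-\mathcal L(\theta^\star;\mathcal S_r)\le\alpha$. It is *valid* if, on every $(f,\Delta,\mathcal E)$-instance, it has error at most $\alpha$ and
$$\mathrm D_q\big(\mathcal U(\mathcal S_f,\mathcal A(\mathcal S))\,\big\|\,\mathcal U(\varnothing,\mathcal A(\mathcal S_r))\big)\le q\varepsilon\qquad\text{for all }q>1,$$
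where $\mathrm D_q$ is the Rényi divergence.

## 3 Deletion Capacity & the Cost of Retraining

**Definition 3.** Fix $n,d,\mu,L,\Delta,\mathcal E,\alpha,\varepsilon$. The *deletion capacity* $f^\star(K,T)$ is the largest $f<n$ for which a valid $(K,T)$-pair exists.

To compare with retraining, consider all $1$-strongly convex, $\kappa'$-smooth functions on $\mathbb R^{d'}$ whose minimizer lies in the unit ball. Let $T_{\rm opt}(\kappa',\alpha',d')$ be the least number of value-and-gradient queries with which a randomized algorithm finds the minimizer of every such function to expected squared distance $\alpha'$. Define
$$T_{\rm re}:=T_{\rm opt}\Big(\frac{\kappa}{200},\ \frac{\kappa\alpha}{\mu\Delta},\ \lfloor d/2\rfloor\Big).$$
This is the cost of optimizing from scratch, with slightly reduced parameters. For large $\kappa$, it tends to infinity with $\Delta$ in every dimension. In high dimension and for large $\Delta$, it is $\Theta(\sqrt\kappa\log(\mu\Delta/\alpha))$, the order of optimal retraining (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). These facts serve only to interpret the results. The proofs do not use them.

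## 4 Lower Bound via Decoy Losses

**Theorem 1.** *There are absolute constants $\kappa_0,C_1$ such that the following holds. Let $\kappa\ge\kappa_0$, $d\ge8\sqrt\kappa\ln(n\kappa)$, $K\ge1$ and $0\le f<n$. Consider a $(K,T)$-pair with error at most $\alpha$ on all $(f,\Delta,0)$-instances. If*
$$n-f\ \le\ (n-15K\sqrt\kappa)\,(K\kappa)^{-C_1/\sqrt\kappa},\tag{1}$$
*then $T\ge T_{\rm re}-1$. Consequently, $T<T_{\rm re}-1$ requires*
$$K>\min\Big\{\frac{f}{30\sqrt\kappa},\ \frac1\kappa\Big(\frac n{n-f}\Big)^{\sqrt\kappa/(2C_1)}\Big\}.\tag{2}$$

The theorem uses only accuracy, so it holds for every unlearning budget $\varepsilon$. Its instances have zero interpolation error, the most favorable case for the guarantee of Allouah et al. (2025).

The proof splits part of the parameter space into $m\approx\log(K\kappa)$ blocks of $b\approx\sqrt\kappa$ coordinates. Each sample receives a set $J$ containing one coordinate per block, and a *decoy* loss determined by $J$. Another such set $A$ indexes the hidden minimizer. Whenever $J\cap A=\varnothing$, we can modify the decoy so that it is minimized at the hidden point, and we can plant an arbitrary optimization problem there. One pass detects this modification for only an $\exp(-\Omega(m))$ fraction of the pairs $(J,A)$. Thus about $n(1-1/b)^m$ samples can share a minimizer that training never sees, and the request deletes the others. Appendix B gives the proof.

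**Scope.** The theorem extends to randomized training when the instance may depend on the training coins, since one can fix them. Secret coins avoid the bound. With probability at least $(n-f)/(2n)$, a random sample is retained and has its own minimizer within $\sqrt{2\mathcal E}/\mu$ of $\theta^\star$. The theorem thus separates deterministic from randomized training. It also bounds the number of iterations of deterministic methods that evaluate one sample at a time, although their iterations are cheaper than passes. The retain set is worst-case, and we make no claim for i.i.d. retain data. The constants are large and have not been optimized.

## 5 Matching Upper Bound via Dense Rectangles

Away from $\theta^\star$, most retained gradients have cosine $\Omega(1/\sqrt\kappa)$ with $\theta-\theta^\star$. Algorithm 1 forces a query near $\theta^\star$ using only this property. It keeps weighted guesses for the minimizer, each with a set of samples that have not yet contradicted it. It selects guesses and samples that largely agree, and descends on those samples. Either many of them now contradict the guesses, or Grothendieck's inequality shows that a better selection existed.

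Write $\mathbb B$ for the unit ball and $\Pi_X$ for projection onto $X$.

---

**Algorithm 1: Rectangle Search**

**Input:** $\gamma,r,p\in(0,1]$, and an oracle returning $g_1(\theta),\dots,g_n(\theta)\in\mathbb B$.

Set $\beta=\gamma/200$, $\tau=\lceil\beta^{-2}\rceil$, $\eta=\beta rp^{1/\beta}$ and $M=4/(\gamma r)^2$. A *candidate* $e$ has a point $v_e\in\mathbb B$, a weight $\omega_e>0$ and a set $H_e\subseteq[n]$. Start with the single candidate $(0,1,[n])$. Repeat for $N=\lceil 2(M+1)\ln(2n)/\eta\rceil$ rounds, or until no candidate remains:

1. For a nonempty set $E$ of candidates, let $\omega(E)$ be its weight. Let $\sigma(E)$ be the smallest radius, at least $r$, of a ball containing its points. Choose $E$ and a nonempty $I\subseteq[n]$ maximizing
$$\rho(E,I)\Big(\frac{\omega(E)|I|}{\sigma(E)}\Big)^{\beta},\qquad\text{where}\quad\rho(E,I)=\frac{\sum_{e\in E}\omega_e|H_e\cap I|}{\omega(E)|I|}.$$
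2. Let $X$ be such a ball for $E$, with center $\theta_1$ and radius $\sigma=\sigma(E)$. For $t=1,\dots,\tau$, query $\theta_t$ and set
$$\theta_{t+1}=\Pi_X\Big(\theta_t-\frac{\sigma}{\sqrt\tau\,|I|}\sum_{i\in I}g_i(\theta_t)\Big).$$
3. Put $\varphi_{i,t}(v)=\gamma\|\theta_t-v\|-\langle g_i(\theta_t),\theta_t-v\rangle$. For each candidate $e$ present at the start of the round, a sample $i\in H_e$ *objects* if $\varphi_{i,t}(v_e)>-\gamma r$ for some $t$. For each objection, pick one such $t$ and one $s\in\partial\varphi_{i,t}(v_e)$. Remove $i$ from $H_e$ and create the candidate
$$\big(\Pi_{\mathbb B}(v_e-\gamma r s/4),\ \ \omega_e/(2n),\ \ [n]\big).$$
4. Discard all candidates with $|H_e|<pn$.

---

**Proposition 1.** *Algorithm 1 makes $O(\gamma^{-5}r^{-3}p^{-200/\gamma}\ln(2n))$ queries. When it ends, there is no pair $v^\star\in\mathbb B$, $H\subseteq[n]$ with $|H|\ge pn$ such that*
$$\langle g_i(\theta),\theta-v^\star\rangle\ge\gamma(\|\theta-v^\star\|+2r)\quad\text{for all }i\in H\text{ and all queried }\theta.\tag{3}$$

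Algorithm 2 uses this search to halve, at each stage, the distance from $\theta^\star$ to a short list of models.

---

**Algorithm 2: Unlearning via Rectangle Search**

**Parameters:** $\gamma=\frac1{9\sqrt\kappa}$, $r=\frac1{10\kappa}$, $\beta=\frac\gamma{200}$, $p=(1-\beta)(1-\frac fn)$, $\zeta=\sqrt{\mathcal E/\beta}$, $\xi=\frac{\alpha\varepsilon}{4Ld}$, and $\bar R=\max\{\sqrt\xi,\frac{2\zeta}{\mu r}\}$.

*Training:* set $\mathcal C=\{0\}$ and $R=\sqrt\Delta$. While $R>\bar R$:

1. For each $z\in\mathcal C$, run Algorithm 1 on the ball of center $z$ and radius $R$, rescaled to $\mathbb B$. Use $g_i=\nabla\ell_i/\|\nabla\ell_i\|$, with $0/0=0$.
2. For each query $\theta$ of this stage, let $U(\theta)=\{i:\|\nabla\ell_i(\theta)\|\le2LrR\}$. Replace $\mathcal C$ by a maximal family of queries whose sets $U(\theta)$ are pairwise disjoint and each contain at least a $p$ fraction of the samples. Halve $R$.

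Store $\mathcal C$ and the norms $\|\nabla\ell_i(z)\|$ for all $i$ and all $z\in\mathcal C$.

*Unlearning:* choose $z\in\mathcal C$ minimizing $\sum_{\ell_i\in\mathcal S_r}\|\nabla\ell_i(z)\|^2$. From $z$, run accelerated gradient descent on $\mathcal L(\cdot\,;\mathcal S_r)$ long enough to guarantee squared distance $\xi$ from $\theta^\star$. Add $\mathcal N(0,\frac{\alpha}{2Ld}\mathbf I_d)$ and return the result.

---

**Theorem 2.** *There is an absolute constant $C_2$ such that the following holds for all $\kappa\ge1$, $0\le f<n$ and $0<\varepsilon\le d$. Define*
$$K_0=C_2\kappa^6\ln(2n)\ln\Big(2+\frac{Ld\Delta}{\alpha\varepsilon}\Big),\qquad T_0(\mathcal E)=C_2\sqrt\kappa\,\ln\Big(2\kappa+\frac{d\,\mathcal E}{\mu\alpha\varepsilon}\Big).$$

*(a) Algorithm 2 is a valid pair with $K\le K_0\big(\frac n{n-f}\big)^{C_2\sqrt\kappa}$ and $T\le T_0(\mathcal E)$.*

*(b) There is also a valid pair with $K\le K_0(f+1)$ and $T\le T_0(n\mathcal E)$.*

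The unlearning time depends neither on $\Delta$ nor on the forget data. The two training costs match the two terms of (2). Part (b) is elementary: it minimizes $f+1$ losses one at a time.

Algorithm 2 stores $O((n+d)\,n/(n-f))$ numbers. Its computation between passes is inefficient, so the theorem concerns passes rather than running time.

**Corollary 1.** *Suppose that $\kappa\ge\kappa_0$, $d\ge8\sqrt\kappa\ln(n\kappa)$ and $0<\varepsilon\le d$. If $K_0^2\le K\le n/\kappa$ and $T_0(\mathcal E)\le T<T_{\rm re}-1$, then, for absolute constants $c,C>0$,*
$$\big\lfloor n(1-K^{-c/\sqrt\kappa})\big\rfloor\ \le\ f^\star(K,T)\ \le\ n(1-K^{-C/\sqrt\kappa}).$$
*In particular, $f^\star(K,T)=\Theta(n\min\{1,\ln K/\sqrt\kappa\})$.*

| Training procedure | Out-of-distribution deletion capacity |
|---|---|
| Trimmed mean (Allouah et al., 2025) | guaranteed up to order $n/\kappa$ |
| Algorithm 2 | $\Omega(n\min\{1,\ln K/\sqrt\kappa\})$ |
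| Every deterministic full-batch procedure | $O(n\min\{1,\ln K/\sqrt\kappa\})$ |

*Table 1: Deletion capacities. The last two rows are for the regime of Corollary 1.*

The capacity bound of Allouah et al. (2025) grows exponentially with the time budget until it reaches their cap on $f$. Corollary 1 shows that, beyond $n/\sqrt\kappa$, capacity grows only logarithmically with the training budget. Extra unlearning passes change it by at most a constant factor until their number reaches $T_{\rm re}-1$. The proofs for this section are in Appendices C and D.

## 6 Conclusion

Deterministic full-batch training can prepare for many more out-of-distribution deletions than the trimmed-mean guarantee allows. The exponent of its cost is $\Theta(\sqrt\kappa\ln\frac n{n-f})$, until minimizing the losses one at a time takes fewer passes. Doing better on worst-case data requires leaving this model, for instance through secret randomness or separate iterates for separate samples.

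Three questions remain. Can the optimal exponent be attained with polynomial computation per pass? What is the correct polynomial factor in $\kappa$? How does the capacity depend on $\varepsilon$ when $T<T_0(\mathcal E)$?

## Appendix Organization

Appendix A states the standard results that we use. Appendix B proves Theorem 1, Appendix C proves Proposition 1, and Appendix D proves Theorem 2 and Corollary 1.

## A Standard Facts

**(F1)** (Nesterov, 2018.) Let $\ell$ be $\mu$-strongly convex and $L$-smooth. For $u=\theta-\theta'$ and $G=\nabla\ell(\theta)-\nabla\ell(\theta')$,
$$\langle G,u\rangle\ge\mu\|u\|^2,\qquad\langle G,u\rangle\ge\|G\|^2/L .$$
Hence $\mu\|u\|\le\|G\|\le L\|u\|$ and $\langle G,u\rangle\ge\|G\|\|u\|/\sqrt\kappa$. Moreover, $k$ steps of accelerated gradient descent multiply the squared distance to the minimizer by at most $(\kappa+1)\exp(-k/\sqrt\kappa)$.

**(F2)** (Zinkevich, 2003.) Run projected online gradient descent in a ball $X$ of radius $\sigma$, starting at its center, with step size $\sigma/\sqrt\tau$ and vectors $\bar g_t\in\mathbb B$. Then $\frac1\tau\sum_{t\le\tau}\langle\bar g_t,\theta_t-v\rangle\le\sigma/\sqrt\tau$ for all $v\in X$.

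**(F3)** (Grothendieck's inequality; Krivine, 1979.) Suppose that a real matrix satisfies $\sum_{e,i}B_{ei}\phi_e\psi_i\le a$ for all signs $\phi_e,\psi_i\in\{\pm1\}$. Then $\sum_{e,i}B_{ei}\langle Y_e,Z_i\rangle\le1.8\,a$ for all Euclidean vectors $Y_e,Z_i$ of norm at most $1$.

**(F4)** $\mathrm D_q(\mathcal N(u,s^2\mathbf I)\,\|\,\mathcal N(u',s^2\mathbf I))=q\|u-u'\|^2/(2s^2)$.

## B Proof of Theorem 1

Fix integers $b\ge257$ and $m\ge1$, and put
$$D=mb,\qquad\mu_0=\frac1{32b^2},\qquad w=\frac m{32},\qquad\delta=\exp(-m/128).$$
Split $[D]$ into $m$ blocks of size $b$. A *transversal* is a set containing exactly one coordinate of each block. A transversal $J$ is *light* for $s\in[0,1]^D$ if
$$\sum_{j\in J}s_j<\frac1b\sum_{j=1}^Ds_j-\frac m{16}.$$
By Hoeffding's inequality, a uniformly random transversal is light for a fixed $s$ with probability at most $\delta$.

**Lemma 1.** *There are transversals $J_1,\dots,J_n$ such that, for every $s\in\{0,\frac1{16},\dots,1\}^D$, at most $3n\sqrt\delta+800b$ of them are light for $s$.*

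*Proof.* Draw the transversals independently and uniformly, and let $k=\lceil3n\sqrt\delta+800b\rceil$. For fixed $s$, the probability that at least $k$ are light is at most
$$\binom nk\delta^k\le\Big(\frac{3n\delta}k\Big)^k\le\delta^{k/2}\le\exp\Big(-\frac{800}{256}D\Big)<17^{-D}.$$
A union bound over the $17^D$ vectors $s$ proves the lemma. ∎

We now define the losses on $\theta=(x,y)\in\mathbb R^D\times\mathbb R^{d-D}$. Let $t(x)$ be $x$ with each coordinate clipped to $[0,1]$. Let $s(x)$ have coordinates $t_j(x)^2$, rounded down to multiples of $1/16$. Write $x_J$ for $x$ with the coordinates outside $J$ set to zero. Define
$$\Phi(x)=\frac1b\max_{a\in[0,1]^D}\big\{2\langle a,\mathbf 1-x\rangle-\|a\|^2\big\}.$$
The maximizer is $a=\mathbf 1-t(x)$. With $(x_j)_-=\max\{-x_j,0\}$, this gives
$$\Phi(x)=\frac1b\sum_j\big[(1-t_j(x))^2+2(x_j)_-\big].\tag{4}$$

For a transversal $A$, define $\Phi_A$ by the same maximum, restricted to those $a$ for which $A$ is not light. In both cases the feasible set is compact and convex, and the gradient is $-2/b$ times the projection of $\mathbf 1-x$ onto that set. So $\Phi$ and $\Phi_A$ are convex and $(2/b)$-smooth, and their gradients have norm at most $2\sqrt{m/b}\le\sqrt m/2$.

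Put $v_A=b\mathbf 1_A$, so that $\mu_0\|v_A\|^2=w$. We have
$$\Phi_A(v_A)\le4w,\qquad\Phi_A(x)\ge-\mu_0\langle v_A,x\rangle\quad\text{for all }x.\tag{5}$$
The first inequality holds because every feasible $a$ satisfies $\frac1b\langle a,\mathbf 1-v_A\rangle\le m/16$. The second follows by taking the feasible point $a=\mathbf 1_A/64$.

The *decoy loss* of a transversal $J$ is
$$\ell^0_J(x,y)=\tfrac{\mu_0}2\|x\|^2+\Phi(x)+\|x_J\|^2+\|y\|^2 .$$
It is $\mu_0$-strongly convex and $3$-smooth.

Let $h$ be $\mu_0$-strongly convex and $1$-smooth on $\mathbb R^{d-D}$, with $h(0)=0$ and minimizer $y^\star$ satisfying $\|y^\star\|^2\le w$. Set
$$P=\Phi_A(x)+\|x_J\|^2+\|y\|^2,\qquad Q=8w-\mu_0\langle v_A,x\rangle+h(y).$$
The *planted loss* uses a smoothed maximum of $P$ and $Q$:
$$\ell_J^{A,h}(x,y)=\tfrac{\mu_0}2\|x\|^2+\max_{\lambda\in[0,1]}\big\{\lambda P+(1-\lambda)Q+w\lambda(1-\lambda)\big\}.$$

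**Lemma 2.**

1. *The loss $\ell_J^{A,h}$ is $\mu_0$-strongly convex and $150$-smooth.*
2. *If $J\cap A=\varnothing$, its minimizer is $(v_A,y^\star)$.*
3. *Suppose that $A$ is not light for $\mathbf 1-t(x)$ and $J$ is not light for $s(x)$. Then $\ell_J^{A,h}$ and $\ell_J^0$ have the same value and gradient at $(x,y)$, for every $y$.*

*Proof.* Smoothness of $h$ gives $\|\nabla h(0)\|^2\le w$ and
$$-\frac w2\le h(y^\star)\le h(y)\le\langle\nabla h(0),y\rangle+\frac12\|y\|^2\le w+\frac34\|y\|^2.\tag{6}$$
The maximizing $\lambda$ is $\frac12+\frac{P-Q}{2w}$, clipped to $[0,1]$. With this $\lambda$,
$$\nabla\ell_J^{A,h}=\mu_0(x,0)+\lambda\nabla P+(1-\lambda)\nabla Q.\tag{7}$$

*Part 1.* For each fixed $\lambda$, the function $\frac{\mu_0}2\|x\|^2+\lambda P+(1-\lambda)Q$ is $\mu_0$-strongly convex. Taking a maximum preserves this.

For smoothness, consider a point with $|P-Q|\le w$. By (5) and (6),
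$$P-Q\ge\|x_J\|^2+\tfrac14\|y\|^2-9w,$$
so $4\|x_J\|^2+4\|y\|^2\le160w=5m$. The function $\|y\|^2-h(y)$ is convex and $2$-smooth, so $\|2y-\nabla h(y)+\nabla h(0)\|\le2\|y\|$. Therefore
$$\|\nabla P-\nabla Q\|\le\sqrt{5m}+\|\nabla\Phi_A\|+\mu_0\|v_A\|+\|\nabla h(0)\|\le\Big(\sqrt5+\frac12+\frac1{32b}+\frac1{\sqrt{32}}\Big)\sqrt m\le3\sqrt m .$$
The map (7) is locally Lipschitz. Both $P$ and $Q$ are $3$-smooth, and $\lambda$ is locally constant where $|P-Q|>w$. Hence the Jacobian of (7) has, almost everywhere, norm at most $\mu_0+3+9m/(2w)\le150$. So (7) is $150$-Lipschitz.

*Part 2.* At $(v_A,y^\star)$ we have $x_J=0$. Inequalities (5) and (6) give $P\le5w$ and $Q\ge8w-w-w/2$. Thus $Q-P>w$ and $\lambda=0$. The gradient (7) equals $(\mu_0v_A-\mu_0v_A,\nabla h(y^\star))=0$.

*Part 3.* The maximizer defining $\Phi(x)$ is feasible for $\Phi_A$. So these two functions have the same value and gradient at $x$. Since $J$ is not light for $s(x)$,
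$$\|x_J\|^2\ge\sum_{j\in J}s_j(x)\ge\frac1b\sum_js_j(x)-\frac m{16}\ge\frac1b\sum_jt_j(x)^2-\frac m8 .$$
Combining this with (4) and $(1-t)^2+t^2\ge1/2$ gives
$$P\ge12w+\frac2b\sum_j(x_j)_-+\|y\|^2.$$
On the other hand, (6) gives
$$Q\le9w+\frac1{32b}\sum_j(x_j)_-+\frac34\|y\|^2 .$$
Hence $P-Q\ge3w$ and $\lambda=1$, which proves the claim. ∎

**Proof of Theorem 1.** Assume (1), which forces $n>15K\sqrt\kappa$. Take $\kappa_0=4800\cdot257^2$ and
$$b=\big\lfloor\sqrt{\kappa/4800}\big\rfloor,\qquad m=\lceil256\ln(Kb)\rceil .$$
Then $b\ge257$, $b\ge\sqrt\kappa/80$, $\sqrt\delta\le1/(Kb)$, and $D\le4\sqrt\kappa\ln(n\kappa)\le d/2$.

*Scaling.* Put $\nu^2=\Delta/(2b^2m)$. We present each loss $\ell$ above to the pair as $\theta\mapsto(\mu/\mu_0)\,\nu^2\ell(\theta/\nu)$. This function is $\mu$-strongly convex, with smoothness at most $4800b^2\mu\le L$. The scaled point $\nu(v_A,y^\star)$ has squared norm at most $\nu^2(b^2m+w)\le\Delta$. We describe queries in unscaled coordinates.

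*Choosing the retain set.* Take $J_1,\dots,J_n$ from Lemma 1 and run $\mathcal A$ on the decoys $\ell^0_{J_1},\dots,\ell^0_{J_n}$. Let $(x^k,y^k)$ denote its queries, of which there are at most $K$. Call index $i$ *exposed* if $J_i$ is light for some $s(x^k)$. By Lemma 1, the number of unexposed indices is at least
$$n-\frac{3n}b-800Kb\ \ge\ \Big(1-\frac3b\Big)(n-1000Kb)\ \ge\ \Big(1-\frac1b\Big)^4(n-15K\sqrt\kappa).$$

Draw a uniform transversal $A$. Call it *good* if it is not light for any $\mathbf 1-t(x^k)$. Since $b\ge257$, we have $\exp(-1/256)\le1-1/b$, and thus $K\delta\le\sqrt\delta/b\le(1-1/b)^m/b$. For every $i$, it follows that
$$\Pr[A\text{ is good and }A\cap J_i=\varnothing]\ge(1-1/b)^m-K\delta\ge(1-1/b)^{m+1}.$$
By averaging, there is a good $A$ for which the set $\mathcal R$ of unexposed indices with $J_i\cap A=\varnothing$ satisfies
$$|\mathcal R|\ge(n-15K\sqrt\kappa)(1-1/b)^{m+5}\ge(n-15K\sqrt\kappa)(K\kappa)^{-C_1/\sqrt\kappa}\ge n-f .$$
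The middle inequality holds for an absolute $C_1$, because $(m+5)/b=O(\ln(K\kappa)/\sqrt\kappa)$. Fix this $A$ and this $\mathcal R$. Neither depends on $h$.

*Training learns nothing about $h$.* Define $\mathcal S^h$ by giving sample $i$ the loss $\ell_{J_i}^{A,h}$ if $i\in\mathcal R$, and its decoy otherwise. Let the retain set consist of the samples in $\mathcal R$. By Lemma 2, all retained losses are minimized at $(v_A,y^\star)$, so after scaling this is an $(f,\Delta,0)$-instance.

By part 3 of Lemma 2, every answer at every $(x^k,y^k)$ equals the decoy answer. Induction on $k$ shows that $\mathcal A$ makes the same queries and stores the same state on $\mathcal S^h$ as on the decoys. Thus the stored state and the forget set are both independent of $h$.

*Reduction.* Let $h_0$ be any function in the class defining $T_{\rm re}$, with minimizer $y_0^\star$. Extend it to $\mathbb R^{d-D}$ by adding half the squared norm of any extra coordinates. Set
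$$h(y)=\mu_0w\big[h_0(y/\sqrt w)-h_0(0)\big].$$
Since $\mu_0\kappa/200\le1$, this function meets our requirements on $h$, and $y^\star=\sqrt w\,y_0^\star$.

After one query for $h_0(0)$, each pass of $\mathcal U$ on the retain set of $\mathcal S^h$ can be simulated with one query to $h_0$. Strong convexity and the error guarantee give $\mathbb E\|\hat\theta-\theta^\star\|^2\le2\alpha/\mu$. Dividing the $y$-part of $\hat\theta$ by $\nu\sqrt w$ therefore estimates $y_0^\star$ with expected squared error at most
$$\frac{2\alpha}{\mu\nu^2w}=\frac{128b^2\alpha}{\mu\Delta}\le\frac{\kappa\alpha}{\mu\Delta}.$$
Hence $T+1\ge T_{\rm re}$.

Finally, suppose that (2) fails. Then $n-15K\sqrt\kappa\ge n-f/2\ge n\sqrt{1-f/n}$ and $(K\kappa)^{-C_1/\sqrt\kappa}\ge\sqrt{1-f/n}$. Multiplying these bounds gives (1). ∎

## C Proof of Proposition 1

Let $\Psi=\sum_e\omega_e|H_e|$, where the sum is over the current candidates.

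**Lemma 3.** *Whatever the oracle answers, each round of Algorithm 1 multiplies $\Psi$ by at most $1-\eta/2$.*

*Proof.* All sets and weights below refer to the start of the round. Let $(E,I)$ be the chosen rectangle, and put $\rho=\rho(E,I)$ and $\sigma=\sigma(E)$.

*Step 1: the rectangle is large.* Let $\omega_{\rm all}$ be the total weight, so that $\Psi\le n\omega_{\rm all}$. The rectangle of all candidates and all samples has density at least $p$ and radius at most $1$. Maximality gives $\rho\,(\omega(E)|I|/\sigma)^\beta\ge p\,(n\omega_{\rm all})^\beta$. Since $\rho\le1$ and $\sigma\ge r$,
$$\rho\,\omega(E)|I|\ \ge\ \rho^{1/\beta}\omega(E)|I|\ \ge\ rp^{1/\beta}\Psi.\tag{8}$$

Now draw $e\in E$ with probability proportional to $\omega_e$, and independently draw $i\in I$ uniformly. Put $W=\mathbf 1\{i\in H_e\}$, so that $\mathbb EW=\rho>0$. For a nonempty subrectangle $E'\times I'$ of probability $\pi$, maximality gives
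$$\mathbb E[W\mathbf 1_{E'\times I'}]\le\rho\,\pi^{1-\beta}\big(\sigma(E')/\sigma\big)^\beta.\tag{9}$$

*Step 2: the average margin is small.* We have $\sigma(E')\le\sigma$, and concavity gives $\pi^{1-\beta}\le\pi+\beta$. So (9) implies $\mathbb E[(W-\rho)\mathbf 1_{E'\times I'}]\le\beta\rho$. For signs, $\phi_e\psi_i=2\cdot\mathbf 1\{\phi_e=\psi_i\}-1$, and the event $\{\phi_e=\psi_i\}$ is a disjoint union of two subrectangles. Since $\mathbb E[W-\rho]=0$,
$$\mathbb E[(W-\rho)\phi_e\psi_i]\le4\beta\rho .$$

Define the margin $\Lambda=\frac1\tau\sum_t\langle g_i(\theta_t),\theta_t-v_e\rangle$. Then $\Lambda=\sigma\langle Y_e,Z_i\rangle$, where
$$Y_e=\Big(1,\frac{v_e-\theta_1}\sigma\Big),\qquad Z_i=\frac1\tau\sum_t\Big(\Big\langle g_i(\theta_t),\frac{\theta_t-\theta_1}\sigma\Big\rangle,\,-g_i(\theta_t)\Big).$$
Both vectors have norm at most $\sqrt2$. Thus (F3) gives $\mathbb E[(W-\rho)\Lambda]\le14.4\,\beta\rho\sigma$. Applying (F2) to each $v_e$ gives $\mathbb E\Lambda\le\beta\sigma$. Therefore
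$$\mathbb E[W\Lambda]\le16\beta\rho\sigma.\tag{10}$$

*Step 3: the candidates are spread out.* We claim that, for every point $\theta$,
$$\mathbb E\big[W(\|\theta-v_e\|+r)\big]\ge\rho\sigma/8.\tag{11}$$
This is immediate if $\sigma\le4r$. Otherwise, let $E'=\{e\in E:\|v_e-\theta\|\le\sigma/4\}$. Write $\pi$ for its probability and $a=\mathbb E[W\mathbf 1_{E'}]/\rho$. Applying (9) to $E'\times I$ and $(E\setminus E')\times I$ gives
$$a\le4^{-\beta}\pi^{1-\beta},\qquad1-a\le(1-\pi)^{1-\beta}.$$
Each bound is trivial if the corresponding set is empty. Solve them for $\pi$ and $1-\pi$, and add. With $\beta'=\beta/(1-\beta)$, this yields
$$1\ge a(4a)^{\beta'}+(1-a)(1-a)^{\beta'}.$$
Using $x^{\beta'}\ge1+\beta'\ln x$ and the convention $0\ln0=0$, we obtain
$$0\ge a\ln4+a\ln a+(1-a)\ln(1-a)\ge a\ln4-\ln2.$$
Thus $a\le1/2$. The candidates outside $E'$ then contribute at least $(\rho/2)(\sigma/4)$ to (11), proving the claim.

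*Step 4: many samples object.* Let $O$ indicate that $i\in H_e$ and that $i$ objects to $e$. Put $V=\frac1\tau\sum_t(\|\theta_t-v_e\|+r)$, so $V\le3\sigma$. If $W=1$ and $O=0$, then $\Lambda\ge\gamma V$. If $O=1$, then $\Lambda\ge-2\sigma\ge\gamma V-5\sigma$. By (10) and (11),
$$16\beta\rho\sigma\ \ge\ \gamma\,\mathbb E[WV]-5\sigma\,\mathbb EO\ \ge\ 25\beta\rho\sigma-5\sigma\,\mathbb EO .$$
So $\mathbb EO\ge\beta\rho$. By (8), the sum of $\omega_e$ over all objections is at least $\beta\rho\,\omega(E)|I|\ge\eta\Psi$.

Each objection removes $\omega_e$ from $\Psi$, and the candidate it creates adds $\omega_e/2$. Discarding candidates only decreases $\Psi$. The lemma follows. ∎

**Proof of Proposition 1.** There are at most $N\tau$ queries, which is the stated bound.

Suppose that $(v^\star,H)$ satisfies (3). We show that, after every round, some candidate $e$ and some integer $k\ge0$ satisfy
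$$H\subseteq H_e,\qquad\omega_e=(2n)^{-k},\qquad\|v_e-v^\star\|^2\le1-k(\gamma r)^2/4.\tag{12}$$
The initial candidate satisfies (12) with $k=0$. If no member of $H$ objects to $e$ in a round, then $e$ survives and still satisfies (12).

Otherwise, let $i\in H$ object, and let $t$ and $s$ be as chosen in step 3 of the algorithm. The function $\varphi_{i,t}$ is convex and $2$-Lipschitz, and (3) gives $\varphi_{i,t}(v^\star)\le-2\gamma r$. Hence $\|s\|\le2$ and
$$\langle s,v_e-v^\star\rangle\ge\varphi_{i,t}(v_e)-\varphi_{i,t}(v^\star)\ge\gamma r.$$
The new candidate's squared distance to $v^\star$ is therefore at most $\|v_e-v^\star\|^2-(\gamma r)^2/2+(\gamma r)^2/4$. So it satisfies (12) with $k+1$.

Condition (12) forces $k\le M$. Thus all $N$ rounds are executed, and at the end $\Psi\ge(2n)^{-M}$. But $\Psi=n$ initially, so Lemma 3 gives $\Psi\le n\exp(-\eta N/2)\le n(2n)^{-M-1}$. This is a contradiction. ∎

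## D Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *On an $(f,\Delta,\mathcal E)$-instance, the training phase of Algorithm 2 maintains $|\mathcal C|\le1/p$ and $\min_{z\in\mathcal C}\|z-\theta^\star\|\le R$. The same holds when it is run on $\mathcal S_r$ alone with the same value of $p$.*

*Proof.* The size bound follows from the disjointness of the sets $U(\theta)$.

Let $H$ consist of the retained samples with $\|\nabla\ell_i(\theta^\star)\|\le\zeta$. Markov's inequality gives $|H|\ge(1-\beta)|\mathcal S_r|$. So $H$ contains at least a $p$ fraction of the input samples in either run.

The distance bound holds initially. Suppose that it holds at the start of a stage. Since $R>\bar R$, we have $\zeta\le\mu rR/2$. Take $i\in H$ and a point $\theta$ such that $u=\theta-\theta^\star$ has norm at least $rR$. Put $G=\nabla\ell_i(\theta)-\nabla\ell_i(\theta^\star)$. By (F1), $\zeta\le\mu\|u\|/2\le\|G\|/2$, and so
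$$\langle\nabla\ell_i(\theta),u\rangle\ge\frac12\langle G,u\rangle\ge\frac{\|G\|\|u\|}{2\sqrt\kappa},\qquad\|\nabla\ell_i(\theta)\|\le\frac32\|G\| .$$
It follows that $\langle g_i(\theta),u\rangle\ge3\gamma\|u\|\ge\gamma(\|u\|+2rR)$, which is (3) before rescaling.

Apply Proposition 1 to a searched ball containing $\theta^\star$. It shows that some query $\theta$ satisfies $\|\theta-\theta^\star\|<rR$. At this query, every $i\in H$ has gradient norm at most $LrR+\zeta\le2LrR$, so $H\subseteq U(\theta)$.

By maximality, the new list contains a point $z$ for which $U(z)\cap U(\theta)$ is nonempty. Strong convexity of any loss in this intersection gives $\|z-\theta\|\le4\kappa rR$. Hence $\|z-\theta^\star\|\le5\kappa rR=R/2$. ∎

**Proof of Theorem 2.**

*Training time.* There are $O(\ln(2+\Delta/\xi))$ stages, each with at most $1/p$ searches. By Proposition 1, each search uses $O(\kappa^{11/2}p^{-1/\beta}\ln(2n))$ passes. Recording the final norms takes at most $1/p$ more passes. Since
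$$p^{-1-1/\beta}\le3\Big(\frac n{n-f}\Big)^{1+1800\sqrt\kappa},$$
the bound on $K$ in (a) follows.

*Unlearning time.* Let $S(z)$ be the root mean square of $\|\nabla\ell_i(z)\|$ over the retain set. By (F1) and the Jensen and Minkowski inequalities,
$$\mu\|z-\theta^\star\|\le\|\nabla\mathcal L(z;\mathcal S_r)\|\le S(z)\le L\|z-\theta^\star\|+\sqrt{\mathcal E}.\tag{13}$$
The selected point minimizes $S$ over the list. By Lemma 4, it therefore lies within $\kappa\bar R+\sqrt{\mathcal E}/\mu$ of $\theta^\star$. Its squared distance is $O(\kappa^2\xi+\kappa^5\mathcal E/\mu^2)$. By (F1), reaching squared distance $\xi$ takes at most $T_0(\mathcal E)$ passes, for a large enough $C_2$.

*Certification and utility.* Lemma 4 also covers training on $\mathcal S_r$ followed by an empty request. Before noise is added, the two runs therefore produce deterministic points within $\sqrt\xi$ of $\theta^\star$. Their squared distance is at most $4\xi=\alpha\varepsilon/(Ld)$, so (F4) bounds the divergence by $q\varepsilon$. By smoothness and $\varepsilon\le d$, the expected error is at most $\frac L2(\xi+\frac\alpha{2L})\le\alpha$. This proves (a).

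*Part (b).* Take the first $f+1$ samples, or all samples if there are fewer. For each, run accelerated gradient descent on its own loss from the origin, until the contraction factor in (F1) is at most $\min\{1,\xi/\Delta\}$. Store the resulting list and the gradient norms at its points. This uses at most $K_0(f+1)$ passes.

One of these samples is retained. Its gradient at $\theta^\star$ has norm at most $\sqrt{n\mathcal E}$, so its minimizer lies within $\sqrt{n\mathcal E}/\mu$ of $\theta^\star$. The corresponding list point lies within $\sqrt\xi+2\sqrt{n\mathcal E}/\mu$ of $\theta^\star$. By (13) and the preceding analysis, the unlearning phase of Algorithm 2 gives a valid pair with $T\le T_0(n\mathcal E)$. ∎

**Proof of Corollary 1.** Take $c=1/(2C_2)$. If $1-f/n\ge K^{-c/\sqrt\kappa}$, then Theorem 2(a) uses at most $K_0\sqrt K\le K$ training passes. This proves the lower bound on $f^\star$.

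Conversely, a valid pair has error at most $\alpha$ on all $(f,\Delta,0)$-instances. Since $T<T_{\rm re}-1$, inequality (1) must fail. Using $\kappa\le K\le n/\kappa$,
$$n-f>n\Big(1-\frac{15}{\sqrt\kappa}\Big)K^{-2C_1/\sqrt\kappa}\ge nK^{-(2C_1+30)/\sqrt\kappa}.$$
This proves the upper bound. The last assertion follows from $1-\exp(-x)=\Theta(\min\{1,x\})$ for $x>0$. Rounding down costs only a constant factor, because $n\ge\kappa K_0^2$. ∎
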